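\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\Om}{\mathbf{\Omega}}

\title{A Corrected Condition, with a Short Proof, for Finite Completability of Low-rank Multi-View Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a sampled matrix $\bU=[\bU_1|\bU_2]$ has finitely many completions with prescribed ranks $r_1,r_2,r$ for $\bU_1,\bU_2,\bU$. Ashraphijuo, Wang and Aggarwal stated a necessary and sufficient counting condition on the sampling pattern. We show that their theorem is false as stated: sufficiency fails for every rank triple, except those for which the problem reduces to single-view completion. We correct the count and give a short proof, by linear algebra on the Jacobian, that the corrected condition is always necessary, and is sufficient when its constraints come from different data columns. It is therefore exact when each column of $\bU_i$ has at most $r_i+1$ samples. We also prove their probabilistic guarantee for finite completability, under weaker hypotheses.
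\end{abstract}

\section{Introduction}

Data are often collected in several views, each of low rank, whose column spaces overlap. When entries are missing, the overlap lets the samples of one view supply information about the other. A basic question, independent of any algorithm, is which sampling patterns leave only finitely many completions.

For a single generic matrix of rank $r$, this is decided by the rank of a Jacobian \cite{SC,KTT}. Pimentel-Alarc\'on, Boston and Nowak \cite{PBN} gave a counting criterion for patterns with exactly $r+1$ samples per column. Tsakiris \cite{Tsa} treated the same case using Pl\"ucker coordinates, the charts of Sturmfels and Zelevinsky \cite{SZ}, and a matroid base-packing argument due to Amini. For arbitrary patterns, a combinatorial criterion is, to our knowledge, available only for special ranks; see \cite{NT}.

Ashraphijuo, Wang and Aggarwal \cite{AWA} considered two views with three rank constraints. Their main result, \cite[Theorem 2]{AWA}, asserts that a counting condition on an associated constraint matrix is equivalent to finite completability. \emph{That statement is false, so it cannot be proved at full strength.} We give a $3\times4$ counterexample and then address the following problems.

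\begin{itemize}
\item {\bf Problem (i)}: Find the correct count. Theorem \ref{main} gives a condition that is necessary for every pattern, and sufficient under the convention of \cite{AWA} that the constraints come from different data columns.
\item {\bf Problem (ii)}: Determine what remains true of the original condition. By Corollary \ref{scope}, it is necessary once that convention is dropped. With the convention, it is sufficient for all $n$ exactly when $r=r_1+r_2$ or $r=r_1=r_2$.
\item {\bf Problem (iii)}: Recover the probabilistic guarantee \cite[Theorem 3]{AWA}, which was deduced from the false implication. Theorem \ref{prob} proves a stronger statement.
\end{itemize}

We do not obtain a combinatorial equivalence for all patterns. That would include the single-view problem mentioned above, and Example \ref{same} shows that the constraint matrix alone cannot provide one.

The argument in \cite{AWA} passes through canonical bases, Bernstein's theorem and minimally dependent sets of polynomials. Our proof uses none of these, and needs neither Grassmannian charts nor base packing. It linearizes the problem and applies one lemma on subspaces, due to Rado \cite{Rado}, twice. We include the short proof of that lemma, so the only quoted tools are the Jacobian criterion and the constant rank theorem. The criterion of \cite{PBN} is the equal-rank case.

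Several ideas are borrowed. The linearization follows \cite{SC,KTT}. The vectors $a_e$ below, and their independence criterion for one view, appear in \cite{SZ,PBN0}. Combining generic points of subspaces with a minimum over partitions (a Dilworth truncation) is the method of Lov\'asz and Yemini \cite{LY} in rigidity theory. Specializing data columns to basis vectors, as we do in Section \ref{secprob}, is used in \cite{Tsa}.

Section \ref{secstate} states the problem and gives the examples. Section \ref{secfin} proves the corrected condition, Section \ref{secprob} treats random sampling, and Section \ref{secconc} concludes. The appendix extends the counterexample to all remaining rank triples.

\section{Problem Statement and Two Motivating Examples}\label{secstate}

Let $\bU=[\bU_1|\bU_2]$ have rank $r$, where $\bU_i\in\R^{n\times m_i}$ has rank $r_i\ge1$. Put
\[
r_0=r_1+r_2-r,\qquad r_i'=r_i-r_0,\qquad m=r_1'(n-r_1)+r_2'(n-r_2)+r_0(n-r_0).
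\]
Our $r_0$ is called $r'$ in \cite{AWA}, and $m=nr-r^2-r_1^2-r_2^2+r(r_1+r_2)$. Let $K_1=\{1,\dots,r_1\}$, $K_2=\{r-r_2+1,\dots,r\}$ and $K_0=K_1\cap K_2$, so that $|K_i|=r_i$.

Choosing a basis of the intersection of the two column spaces and extending it in each view gives $\bU=\bV\bT$. Here $\bV\in\R^{n\times r}$, and the $j$-th column $t_j$ of $\bT$ is supported on $K_i$ when $j$ belongs to view $i$. Conversely, such a product has the three prescribed ranks whenever $\bV$ has rank $r$ and the two blocks of $\bT$ have ranks $r_1,r_2$. We write $W_i$ for the span of the columns of $\bV$ indexed by $K_i$, $i=0,1,2$.

The word \emph{generic} means outside the zero set of some nonzero polynomial. A property of generic $(\bV,\bT)$ holds for almost every $\bU$ in the sense of \cite{AWA}. A \emph{completion} is a matrix with the three prescribed ranks that agrees with $\bU$ on the sampling pattern $\Om$. We call $\Om$ \emph{finitely completable} if almost every $\bU$ has finitely many completions. Let $\omega_j$ be the set of rows sampled in column $j$. As in \cite{AWA}, we assume the following throughout.

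{\bf Assumption 1}: {\it $|\omega_j|\ge r_i$ for every column $j$ of view $i$.}

A column $j$ of view $i$, with $\omega_j=\{x_1<\dots<x_l\}$, gives $l-r_i$ \emph{constraints} $e$, whose supports are the sets $S_e=\{x_1,\dots,x_{r_i},x_k\}$ for $r_i<k\le l$. We call $j=j(e)$ their \emph{parent}. The indicator vectors of the supports, grouped by view, form the \emph{constraint matrix}. For a set $J$ of constraints, let $J_1,J_2$ be its parts in the two views, let $S(J)=\bigcup_{e\in J}S_e$, and let $g(J)=|S(J)|$. Write $x^+=\max\{x,0\}$.

Theorem 2 of \cite{AWA} asserts that $\Om$ is finitely completable if and only if some set $E$ of $m$ constraints satisfies
\begin{equation}\label{old}
r_1'(g(J_1)-r_1)^+ + r_2'(g(J_2)-r_2)^+ + r_0(g(J)-r_0)^+\ \ge\ |J|\quad\text{for all }J\subseteq E.
\end{equation}
That paper adopts the convention that the constraints in a subset have distinct parents, although its worked example does not follow the convention. The next example refutes the assertion under either reading.

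\begin{example}\label{counter}
Let $(r_1,r_2,r)=(1,2,2)$, $n=3$ and
\[
\Om=\left[\begin{array}{c|ccc}1&1&1&1\\0&1&1&1\\0&1&1&1\end{array}\right].
\]
Then $r_1'=0$, $r_2'=r_0=1$ and $m=3$. There are three constraints. They lie in the second view, have distinct parents, and have support $\{1,2,3\}$. For every nonempty $J$, the left side of \eqref{old} is $(3-2)+(3-1)=3$, so \eqref{old} holds.

However, suppose that $\bU(1,1)\ne0$. The column space of $\bU_2$ is a plane, and its vectors with first coordinate $\bU(1,1)$ form a line. Each of them, used as the first column, gives a completion with ranks $(1,2,2)$. Thus almost every $\bU$ has infinitely many completions.
\end{example}

The step that fails is \cite[Lemma 4]{AWA}, which infers algebraic independence from the number of entries of $\bV$ that occur in the constraints. Constraints of the second view depend only on $W_2$. They cannot locate $W_0$ inside $W_2$, although \eqref{old} credits them with these $r_0r_2'$ parameters. The second example shows a limit on any repair.

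\begin{example}\label{same}
Let $r_1=r_2=r=2$ and
\[
\Om_A=\left[\begin{array}{cc|cc}1&0&0&0\\1&1&1&1\\1&1&1&1\\1&0&1&1\end{array}\right],\qquad
\Om_B=\left[\begin{array}{cc|cc}1&1&0&0\\1&1&1&1\\1&0&1&1\\0&1&1&1\end{array}\right].
\]
The two patterns have the same constraint matrix: the supports are $\{1,2,3\}$, $\{1,2,4\}$ in the first view, and $\{2,3,4\}$ twice in the second. Let $\bU$ be generic. Under $\Om_A$, we may add to the first row any vector of the row space whose first coordinate is zero, so there are infinitely many completions. Under $\Om_B$, the observed block of $\bU_2$ determines the projection of the column space on the last three coordinates. This determines $\bU_1$, hence the column space, and hence $\bU$. So finite completability is not a function of the constraint matrix alone.
\end{example}

\section{Finite Completability}\label{secfin}

In Section \ref{secgeo}, we reduce finite completability to the linear independence of certain rank-one matrices. In Section \ref{secind}, we compute the dimensions that govern this independence and deduce the corrected condition. We repeatedly use the fact that a matrix with polynomial entries attains its maximum rank at generic points.

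\subsection{Geometry of the Constraints}\label{secgeo}

Call $\bV$ \emph{regular} if the submatrix $\bV(I,K_i)$ is invertible for each $i\in\{0,1,2\}$ and each set $I$ of $r_i$ rows. Generic matrices are regular. Let $N_i(S)$ be the space of vectors supported on $S$ and orthogonal to $W_i$. For regular $\bV$,
\begin{equation}\label{dimN}
\dim N_i(S)=|S|-r_i\qquad\text{whenever }|S|\ge r_i.
\end{equation}

For a constraint $e$ of view $i$, define $a_e\in\R^n$ by
\[
a_e^\top x=\det\big[\,\bV(S_e,K_i)\ \big|\ x(S_e)\,\big].
\]
Its entries are polynomials in $\bV$. For regular $\bV$, it spans the line $N_i(S_e)$ and has support exactly $S_e$. The vectors $a_e$ with a given parent $j$ are independent, since each has a nonzero coordinate at which the others vanish. By \eqref{dimN}, they form a basis of $N_i(\omega_j)$. Therefore
\begin{equation}\label{fit}
x\text{ agrees on }\omega_j\text{ with a vector of }W_i
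\iff a_e^\top x=0\text{ for all }e\text{ with parent }j.
\end{equation}

Let $\rho$ be the dimension of the span of all the $n\times r$ matrices $a_et_{j(e)}^\top$, for generic $(\bV,\bT)$. The following lemma is an exact test for every pattern.

\begin{lemma}\label{linear}
We have $\rho\le m$. Almost every $\bU$ has finitely many completions if $\rho=m$, and infinitely many if $\rho<m$.
\end{lemma}

\begin{proof}
Let $\Phi(\bV,\bT)=\bV\bT$, and let $\Phi_\Omega$ list its sampled entries. Work at a generic point. The derivative of $\Phi$ in a direction $(\bX,\bY)$ has columns $\bX t_j+\bV y_j$. For $j$ in view $i$, the vector $\bV y_j$ ranges over $W_i$, and its restriction to $\omega_j$ determines $y_j$ by Assumption 1. By \eqref{fit}, the map $(\bX,\bY)\mapsto\bX$ therefore identifies $\ker d\Phi_\Omega$ with the solution space of
\begin{equation}\label{system}
a_e^\top\bX t_{j(e)}=0\qquad\text{for all constraints }e.
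\end{equation}
This space has dimension $nr-\rho$. The same map identifies $\ker d\Phi$ with
\[
Z=\{\bX:\ \bX t_j\in W_i\text{ for every }j\text{ in view }i,\ i=1,2\}.
\]
The $t_j$ of view $i$ span $\R^{K_i}$, so $\bX\in Z$ means that the columns of $\bX$ indexed by $K_i$ lie in $W_i$. As $W_1\cap W_2=W_0$, we get $\dim Z=r_1'r_1+r_2'r_2+r_0^2=nr-m$. Hence
\[
m-\rho=\operatorname{rank}d\Phi-\operatorname{rank}d\Phi_\Omega\ge0 .
\]

Suppose that $\rho=m$. The Jacobian criterion says that the transcendence degree of a family of real polynomials is the generic rank of its Jacobian. Thus each entry of $\Phi$ satisfies a polynomial equation whose coefficients are polynomials in $\Phi_\Omega$, with leading coefficient nonzero at generic $(\bV,\bT)$. Every completion is a value of $\Phi$ with the same samples as $\bU$, so each of its entries has finitely many possible values.

Suppose that $\rho<m$. By the constant rank theorem, the level set of $\Phi_\Omega$ through a generic point is locally a manifold with tangent space $\ker d\Phi_\Omega$. It contains a curve along which $\Phi$ has nonzero derivative. The three ranks are unchanged near the point, so this curve gives infinitely many completions.
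\end{proof}

\subsection{Linear Independence}\label{secind}

The next lemma is the subspace form of Rado's theorem \cite{Rado}, with its standard proof.

\begin{lemma}\label{rado}
Let $(L_e)_{e\in E}$ be finitely many subspaces of $\R^d$, and put $L_J=\sum_{e\in J}L_e$. If $\dim L_J\ge|J|$ for all $J\subseteq E$, then generic vectors $x_e\in L_e$ are linearly independent.
\end{lemma}

\begin{proof}
One independent choice suffices, and it exists if all the $L_e$ are lines. Otherwise, take distinct hyperplanes $H,H'$ of some $L_e$. We claim that one of them can replace $L_e$ without violating the hypothesis. If not, there are $J,J'\subseteq E\setminus\{e\}$ with $\dim(H+L_J)\le|J|$ and $\dim(H'+L_{J'})\le|J'|$. The sum of these two spaces is $L_{J\cup J'\cup\{e\}}$, and their intersection contains $L_{J\cap J'}$. This gives $|J|+|J'|\ge|J\cup J'|+1+|J\cap J'|$, a contradiction. Induction on $\sum_e\dim L_e$ finishes the proof.
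\end{proof}

We now define the count that replaces the three positive parts in \eqref{old}.

\begin{definition}
A nonempty set $P$ of constraints has type $\tau(P)=i$ if it lies in view $i$, and type $\tau(P)=0$ if it meets both views. Put
\[
f(P)=g(P)-r_{\tau(P)},\qquad h(J)=\min_{\mathcal P}\sum_{P\in\mathcal P}f(P),
\]
where $\mathcal P$ ranges over the partitions of $J$ into nonempty sets, and $h(\emptyset)=0$.
\end{definition}

\begin{lemma}\label{rank}
Let $A(J)=\operatorname{span}\{a_e:e\in J\}$. For generic $\bV$, we have $\dim A(J)=h(J)$. Moreover, some partition attaining $h(J)$ keeps constraints with the same parent together.
\end{lemma}

\begin{proof}
Since $A(P)\subseteq N_{\tau(P)}(S(P))$, equation \eqref{dimN} gives $\dim A(P)\le f(P)$. Hence $\dim A(J)\le h(J)$.

\emph{Step 1: if $|P|\le f(P)$ for all nonempty $P\subseteq J$, then the $a_e$, $e\in J$, are independent.} It suffices to exhibit one $\bV$ for which this holds. We choose the vectors first and $\bV$ afterwards. Take generic vectors $b_e$ supported on $S_e$. Put $J_0=J$, and let $D_i$ be the orthogonal complement of $\{b_e:e\in J_i\}$, so that $D_0=D_1\cap D_2$.

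Fix $i\in\{0,1,2\}$ and a set $I$ of $r_i$ rows. Each nonempty $P\subseteq J_i$ has $g(P)\ge|P|+r_i$, so Lemma \ref{rado} applies to the coordinate subspaces $\R^{S_e\setminus I}$, $e\in J_i$. Thus the $b_e$, $e\in J_i$, are independent even after the coordinates in $I$ are deleted. Consequently, any prescribed values on $I$ extend to a vector of $D_i$.

Consider the linear space of matrices $\bV$ whose columns indexed by $K_i$ lie in $D_i$ for each $i$. No minor $\det\bV(I,K_i)$ vanishes identically on this space. Indeed, take $I_0\subseteq I$ of size $r_0$, and choose the columns indexed by $K_0$ from $D_0$ so that $\bV(I_0,K_0)$ is the identity. Choose those indexed by $K_i\setminus K_0$ from $D_i$ so that they agree on $I$ with the unit vectors indexed by $I\setminus I_0$. Up to reordering, $\bV(I,K_i)$ is then triangular with unit diagonal.

So the space contains a regular $\bV$. For this $\bV$ and $e$ in view $i$, both $a_e$ and $b_e$ span the line $N_i(S_e)$. The $b_e$, $e\in J$, are independent, and hence so are the $a_e$.

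\emph{Step 2: arbitrary $J$.} Call a nonempty $P\subseteq J$ \emph{tight} if $\dim A(P)=f(P)$. A set with a single parent is tight, since both sides equal $|P|$. A set $C$ indexing a minimal dependent family of vectors $a_e$ is also tight. Indeed, Step 1 gives $P\subseteq C$ with $|P|>f(P)\ge\dim A(P)$. Minimality forces $P=C$, and so $f(C)\le|C|-1=\dim A(C)$.

Suppose that tight sets $P,Q$ share a constraint. One of them, say $P$, has the same type as $P\cup Q$. Since $A(P)\cap A(Q)\subseteq N_{\tau(Q)}(S(P)\cap S(Q))$, equation \eqref{dimN} gives
\[
\dim A(P\cup Q)\ \ge\ f(P)+f(Q)-\big(|S(P)\cap S(Q)|-r_{\tau(Q)}\big)=f(P\cup Q).
\]
Thus $P\cup Q$ is tight. The maximal tight sets therefore partition $J$, and they separate neither constraints with the same parent nor a minimal dependent set. The latter property makes the sum of their spans direct. Summing over this partition gives $\dim A(J)=\sum_P f(P)\ge h(J)$.
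\end{proof}

We can now prove the corrected form of \cite[Theorem 2]{AWA}.

\begin{theorem}\label{main}
Suppose that Assumption 1 holds, and consider the following condition on a set $E$ of constraints:
\begin{equation}\label{new}
r_1'\,h(J_1)+r_2'\,h(J_2)+r_0\,h(J)\ \ge\ |J|\qquad\text{for all }J\subseteq E.
\end{equation}

(i) If $\Om$ is finitely completable, then some set of $m$ constraints satisfies \eqref{new}.

(ii) If some set of $m$ constraints with distinct parents satisfies \eqref{new}, then $\Om$ is finitely completable.

In particular, if each column of view $i$ has at most $r_i+1$ samples, $i=1,2$, then $\Om$ is finitely completable if and only if some set of $m$ constraints satisfies \eqref{new}.
\end{theorem}

\begin{proof}
Let $\bV$ be generic. For $e$ in view $i$, put $L_e=\{a_et^\top:t\in\R^r\text{ is supported on }K_i\}$. Then $L_J$ consists of all matrices whose columns indexed by $K_1\setminus K_0$, $K_2\setminus K_0$ and $K_0$ lie in $A(J_1)$, $A(J_2)$ and $A(J)$, respectively. By Lemma \ref{rank}, the left side of \eqref{new} is $\dim L_J$.

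(i) By Lemma \ref{linear}, there is a set $E$ of $m$ constraints whose matrices $a_et_{j(e)}^\top\in L_e$ are independent. Hence $\dim L_J\ge|J|$ for all $J\subseteq E$.

(ii) Lemma \ref{rado} gives independent matrices $a_es_e^\top\in L_e$, $e\in E$. Since the parents are distinct, we may set $t_{j(e)}=s_e$. Hence $\rho=m$, and Lemma \ref{linear} applies.

In the last statement, each column is the parent of at most one constraint.
\end{proof}

\begin{remark}
The difference between (i) and (ii) cannot be removed. In Example \ref{same}, the four constraints satisfy \eqref{new}, by (i) applied to $\Om_B$. The pattern $\Om_A$ then shows that (ii) needs its hypothesis on parents. Conversely, one cannot require distinct parents in (i), or in the necessity claim of \cite{AWA}. A fully observed $4\times3$ matrix with ranks $(1,2,2)$ has one completion, but $m=5$ exceeds its number of columns.
\end{remark}

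The next corollary settles the scope of the original inequality.

\begin{corollary}\label{scope}
(a) Every finitely completable pattern has a set of $m$ constraints, possibly with repeated parents, that satisfies \eqref{old}.

(b) If $r=r_1+r_2$ or $r=r_1=r_2$, then \eqref{old} and \eqref{new} are equivalent, so Theorem \ref{main} holds with \eqref{old}.

(c) For every other rank triple and every $n>r$, some pattern has $m$ constraints with distinct parents satisfying \eqref{old}, yet almost every $\bU$ has infinitely many completions.
\end{corollary}

\begin{proof}
The partition with one part gives $h(J_i)\le(g(J_i)-r_i)^+$ and $h(J)\le(g(J)-r_0)^+$. Thus \eqref{new} implies \eqref{old}, which proves (a).

If $r=r_1=r_2$, then \eqref{old} says that $|P|\le rf(P)$ for all nonempty $P\subseteq E$. Summing over an optimal partition of $J$ gives $|J|\le rh(J)$, which is \eqref{new}. If $r=r_1+r_2$, then $r_0=0$, and the same argument within each view gives $|J_i|\le r_i'h(J_i)$. This proves (b). Part (c) is proved in Appendix \ref{app}.
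\end{proof}

\section{Probabilistic Guarantees for Finite Completability}\label{secprob}

In this section, each column is observed at least on a uniformly random set of $l$ rows, and these sets are independent. This is the sampling model of \cite{PBN}, on which \cite[Theorem 3]{AWA} relies. Discarding samples cannot decrease the number of completions, so we take $|\omega_j|=l$. We assume that $0<\epsilon<1$ and
\begin{equation}\label{samples}
r\le n/3,\qquad l>\max\{9\log(n/\epsilon)+6,\ r\},
\end{equation}
where the logarithm is natural. The following lemma is a union bound of the kind used in \cite{PBN0,PBN}.

\begin{lemma}\label{cover}
Fix $n-r$ columns. With probability at least $1-\epsilon/n$, for every $k\ge1$, any $k$ of them have samples in at least $k+r$ rows.
\end{lemma}

\begin{proof}
Put $\theta=n^2e^{-l/3}\le e^{-2}\epsilon/n$. Since $l>r$, a failure requires $k\ge2$ columns whose samples lie in a set of $b=k+r-1$ rows.

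Suppose that $b\le2n/3$. There are at most $n^k$ choices of columns. Given the samples of the first, there are at most $n^{b-l}\le n^{k-2}$ choices of the row set. Each other column falls in that set with probability at most $(b/n)^l\le e^{-l/3}$. The probability of failure for this $k$ is thus at most $\theta^{k-1}$.

Suppose that $b>2n/3$, so that $k>n/3$. Put $d=n-b\ge1$. There are $\binom{n-r}{d-1}\le n^d$ choices of columns and at most $n^d$ choices of rows. Each choice gives a failure with probability at most $(1-d/n)^{lk}\le e^{-dl/3}$, for a total of at most $\theta^d$.

Summing over $k$ gives at most $2\theta/(1-\theta)\le\epsilon/n$.
\end{proof}

\begin{theorem}\label{prob}
Suppose that \eqref{samples} holds and that
\[
m_1\ge r_1'(n-r),\qquad m_2\ge r_2'(n-r),\qquad m_1+m_2\ge r(n-r).
\]
Then $\Om$ is finitely completable with probability at least $1-\epsilon$.
\end{theorem}

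\begin{proof}
Choose disjoint sets $B_1,\dots,B_r$ of $n-r$ columns each, with $B_k$ in view $i$ whenever $k\in K_i\setminus K_0$. With probability at least $1-\epsilon$, all of them satisfy the conclusion of Lemma \ref{cover}. Fix such a pattern and a generic $\bV$. Let $W$ be the column space of $\bV$, and let $N(\omega_j)$ be the space of vectors supported on $\omega_j$ and orthogonal to $W$.

Lemma \ref{rank} involves only $\bV$ and the supports, so we may apply it to the constraints formed from $B_k$ with all three ranks set equal to $r$. It expresses $\dim\sum_{j\in B_k}N(\omega_j)$ as a sum over a partition of $B_k$, in which each part contributes its number of sampled rows minus $r$. Each contribution is at least the number of columns in the part. The dimension is therefore at least $n-r$, and so
\begin{equation}\label{spanW}
\sum_{j\in B_k}N(\omega_j)=W^\perp\qquad(k=1,\dots,r).
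\end{equation}

Consider the linear equations
\begin{equation}\label{coarse}
a^\top\bX t_j=0\qquad\text{for all }j\text{ and all }a\in N(\omega_j).
\end{equation}
Every $\bX$ with columns in $W$ solves them. Our choice of the $B_k$ permits us to take $t_j$ to be the $k$-th unit vector for all $j\in B_k$. For such a $\bT$, there are no other solutions, by \eqref{spanW}. Hence there are no others for generic $\bT$.

Now let $\bT$ be generic and let $\bX$ solve \eqref{system}. For $j$ in view $i$, \eqref{fit} shows that $\bX t_j$ agrees on $\omega_j$ with some $w_j\in W_i\subseteq W$. Thus $\bX$ solves \eqref{coarse}, and $\bX t_j\in W$. A vector of the generic space $W$ is determined by any $r$ coordinates, so $\bX t_j=w_j$. Hence $\bX$ lies in the space $Z$ from the proof of Lemma \ref{linear}. This gives $nr-\rho\le nr-m$, and that lemma finishes the proof.
\end{proof}

\begin{remark}
Theorem 3 of \cite{AWA} assumes $r_1,r_2\le n/6$, $m_i\ge r_i'(n-r_i)$, $m_1+m_2\ge m$ and
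\[
l>\max\Big\{9\log\frac n\epsilon+3\log\frac{3\max\{r_1',r_2',r_0\}}{\epsilon}+6,\ 2r_1,\ 2r_2\Big\}.
\]
Since $r_0\le r_i\le r\le r_1+r_2$, these assumptions imply those of Theorem \ref{prob}. That guarantee therefore holds in full.
\end{remark}

\section{Conclusions}\label{secconc}

The counting condition of \cite{AWA} does not imply finite completability when the two column spaces intersect nontrivially without being equal. Replacing its three counts by the dimensions $h(J_1)$, $h(J_2)$ and $h(J)$ turns it into the hypothesis of Rado's lemma. The resulting condition is necessary for all patterns, sufficient for constraints with distinct parents, and exact when every column of view $i$ has at most $r_i+1$ samples. The probabilistic guarantee for finite completability remains true. For general patterns, Lemma \ref{linear} is an exact rank test, but we have no combinatorial equivalent. The unique completability statements of \cite{AWA} are not treated here.

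\appendices
\section{Proof of Corollary \ref{scope}(c)}\label{app}

We have $r_0\ge1$, and by symmetry we may assume that $r_2'\ge1$. Define the pattern as follows.
\begin{itemize}
\item In the first view, take $r_1'$ columns sampled on $\{1,\dots,r_1,x\}$ for each $x$ with $r_1<x\le n$. Add $r_1$ columns sampled on $\{1,\dots,r_1\}$.
\item In the second view, take $r_2$ columns sampled on $\{1,\dots,r_2,x\}$ for each $x$ with $r_2<x\le n$. Add $r_0r_2'$ columns sampled on $\{1,\dots,r_2+1\}$.
\end{itemize}
Then $m_i\ge r_i$, Assumption 1 holds, and all parents are distinct. The set $E$ of all constraints has size
\[
r_1'(n-r_1)+r_2(n-r_2)+r_0r_2'=m .
\]
For $J\subseteq E$, we have $|J_1|\le r_1'(g(J_1)-r_1)^+$. If $J_2$ is nonempty, then also
\[
|J_2|\le r_2(g(J_2)-r_2)+r_0r_2'=r_2'(g(J_2)-r_2)+r_0(g(J_2)-r_0).
\]
Since $g(J_2)\le g(J)$, condition \eqref{old} holds.

Now let $J$ consist of all constraints of the second view. The left side of \eqref{new} is $r_2h(J)\le r_2(n-r_2)<|J|$. As $E$ is the only set of $m$ constraints, Theorem \ref{main}(i) and Lemma \ref{linear} show that almost every $\bU$ has infinitely many completions. \qed

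\end{document}
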